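# A Law of the Iterated Logarithm for the Switching Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the switching bandit problem, a player with K arms competes with a policy that changes its arm from time to time. For N segments, EXP3.R has expected regret $O(NK\sqrt{T\log T})$ under a gap assumption. The best published bound for an unknown N and an oblivious adversary is $O(\sqrt{NKT}\log^4T)$. We give an algorithm that knows only K and pays $O(\sqrt{Kn\log(K\log n)})$ for a segment of length n, whatever the horizon and the other segments. The bound holds in expectation. It also holds almost surely, simultaneously for all large horizons and all segmentations. A lower bound shows that this almost sure rate is asymptotically optimal, up to a constant that does not depend on K.**

## I. Introduction

In a multi-armed bandit game, a player repeatedly picks one of K arms and sees only the reward of that arm. The regret compares the player's total reward with that of a reference policy. When rewards drift, a natural reference cuts time into N segments and plays one arm on each.

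A player who is told the segments can restart EXP3 [2] at each boundary. If the lengths are $n_1,\dots,n_N$, the regret is then of order $\sum_S\sqrt{Kn_S\log K}$. Allesiardo and Féraud [1] imitate this player by restarting EXP3 when a statistical test fires. Their main theorem assumes piecewise stationary rewards and a gap between the best arm and the others. After tuning, it gives $O(NK\sqrt{T\log T})$.

**Summary of the Contributions.** Let

$$f(n)=\sqrt{Kn\,\ln\big(K\ln(8n)\big)}. \tag{1}$$

Our algorithm, EXP3.ER (EXP3 with earned resets), has regret $O(\sum_S f(n_S))$ against every switching policy, for every reward sequence fixed in advance (Theorem 1 and Corollary 1). It needs no gap, no stationarity and no knowledge of N or T. When $K\ge\log T$, this is the bound of EXP3 with perfect restarts, up to a constant. Theorem 2 shows that no almost sure guarantee can avoid the iterated logarithm.

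## II. Previous Works

When N is known, EXP3.S has regret $O(\sqrt{NKT\log(KT)})$ [2], and the logarithm can be reduced to $\log(KT/N)$ [3]. Sliding window methods give similar rates in terms of the number of distribution changes [4].

For stochastic rewards, Auer, Gajane and Ortner [5] removed the need to know the number of changes by exploring at random times. Bounds in the number of best arm changes followed in [6] and [7]. Suk and Kpotufe [7] obtain $O(\log^3T\sum_i\sqrt{Kn_i})$, and remark that the logarithmic factor can be lowered to about $\log K\log^{3/2}T$. Their $n_i$ come from one particular segmentation, the significant phases.

Competing with all switching policies at once is harder. Against an adaptive adversary, the rate $\sqrt{NKT}$ cannot hold for all N [8]. Qian and Wei [9] showed, for piecewise constant deterministic losses, that obliviousness helps. The closest work is that of Zhang [10], who proves expected regret $O(\sqrt{NKT}\log^4T)$ for all N against an oblivious adversary. With full information, the RESET algorithm of Pasteris et al. [11] attains $O(\sum_S\sqrt{n_S})$ for all segmentations.

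Several of our tools come from earlier work:

- From [10] we take the random separation of a main learner from the tests, and restarts paid for by observed credit. Paying for exploration with negative regret also appears in [9].
- Our auditor is the tree of Hedge instances of [11]. We use it through a fixed point, in the manner of Blum and Mansour [13], together with the asymmetric Prod rule of [14].
- The main learner is EXP3-IX [12].
- Lemma 5 uses ladder times of a walk [15].
- The lower bound uses a change of measure in the spirit of [16].

To our knowledge, the new ingredients are the bank that turns local gains into local exploration, the stakes that finance the correctors, and the potential of Lemma 4.

## III. Switching Policies and Cumulative Regret

**Setting.** There are $K\ge2$ arms. The rewards $x_k(t)\in[0,1]$, $t\ge1$, are fixed before the game. In round t the player chooses $k(t)$ and observes $x_{k(t)}(t)$. Random rewards drawn independently of the player, as in [1], are covered by conditioning on them.

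**The reference policy.** A switching policy $\pi$ on $[1,T]$ is a partition of $[1,T]$ into segments S of lengths $n_S$, with one arm for each segment. Let $\pi(t)$ be its arm in round t, and put

$$R_T(\pi)=\sum_{t=1}^T\big(x_{\pi(t)}(t)-x_{k(t)}(t)\big),\qquad f(\pi)=\sum_S f(n_S).$$

The function f increases and $f(n)/n$ decreases. Hence f is subadditive, and $f(\pi)\ge f(T)\ge\sqrt{KT}$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant C. We also write $d_+=\max(d,0)$ and $d_-=\max(-d,0)$.

## IV. Algorithm

The algorithm runs a main learner and tries to beat it. Scouts observe other arms cheaply, and correctors bet on what the scouts see. Part of the winnings buys more scouts. The main learner is reset once the winnings have paid for its regret.

**Time scales.** Rounds are grouped into *sweeps* of K rounds, indexed by s. Sweeps are grouped into *epochs*. An epoch of level h is planned to last $2^h$ sweeps, and this planned interval is its *root*. Repeated halving of the root gives the *blocks*. A block of level j has $2^j$ sweeps, and the left and right halves of a block w are $w_0$ and $w_1$. Set

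$$\ell_j=\ln K+4\ln(j+8),\qquad c_j=\sqrt{2^j\ell_j},\qquad \eta_j=\sqrt{\ell_j/2^j}.$$

For a block w of level j, write $c(w)=c_j$ and $\eta(w)=\eta_j$. Since $\ell_j\ge9$ and $0\le\ell_{j+1}-\ell_j\le1/2$,

$$c_j=2^j\eta_j=\frac{\ell_j}{\eta_j},\qquad c_{j+1}\ge\sqrt2\,c_j,\qquad \sum_{i\le j}c_i\le3.5\,c_j,\qquad \eta_{j+1}\le\tfrac34\eta_j. \tag{2}$$

**The main learner** starts afresh in each epoch, with $\gamma=\eta_h/K$. It proposes an arm $a(t)\sim p(t)$, where

$$p_k(t)\propto\exp\Big(-\gamma\sum_{t'<t}\hat\lambda_k(t')\Big),\qquad \hat\lambda_k(t)=\frac{\lambda_k(t)[\![a(t)=k]\!]}{p_k(t)+\gamma}.$$

Here $\lambda_k(t)=1-x_k(t)$ if round t has mode *main* (see Algorithm 1), and $\lambda_k(t)=0$ otherwise. A dummy arm 0 stands for following this proposal.

**Algorithm 1** One sweep

The inputs are a set $W_s$ of watched arms and a distribution $b_s$ on $\{0\}\cup W_s$.

1. Assign the K rounds to the K arms by a uniform random permutation. Independently give each round a uniform mode in {*main*, *scout*, *bet*}.
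2. In a round t assigned to arm k, draw $a(t)$ and play as follows.
   - *Main:* play $a(t)$.
   - *Scout:* play k if $k\in W_s$, and $a(t)$ otherwise.
   - *Bet:* play an arm drawn from $b_s$.
3. For that round, draw $y_s(k)\in\{-1,1\}$ with mean $-x_{a(t)}(t)$, $x_k(t)$ or 0 in the three respective modes. Put $y_s(0)=0$.

The player can generate $y_s(k)$ for watched arms. The other values are used only in the analysis. We write $y(v,k)=\sum_{s\in v}y_s(k)$.

**The scouts.** Some sweeps are *marked*. At the start of a marked sweep, a scout with purse 1 is born on each arm that has no scout. The set $W_s$ consists of the arms that have a scout. After sweep s, the purse of the scout on arm k changes by $y_s(k)$, and the scout dies if its purse is 0.

Let $D_i=\lceil2^{i/2}\rceil$ and $\nu_i=1/((i+1)(i+2))$. A scout on arm k with current purse Q has the *stake*

$$\sigma_s(k)=\sum_{i=0}^h\nu_i\Big(1-\frac Q{D_i}\Big)[\![\text{its purse has never reached }D_i]\!]\in[0,1].$$

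Unwatched arms have stake 0.

**The correctors.** For a block w and $s\in w$, let $W^w_s$ be the set of arms watched by scouts born before the first sweep of w. Each block has distributions $q^w_s$ on $\{0\}\cup W_s^w$, with regret vectors

$$r^w_s(k)=y_s(k)[\![k\in W^w_s]\!]-\langle q^w_s,y_s\rangle,\qquad 0\le k\le K.$$

The root puts all its mass on arm 0. A left half inherits the distributions of its parent. A right half modifies them by Algorithm 2.

Algorithm 2 uses an *auditor*. An auditor outputs vectors $m_s\in\mathbb R_+^{K+1}$ of total mass $|m_s|\le1$, and receives the payoff $\langle m_s,r_s\rangle$. The auditor on a block u runs Hedge, tuned for $|u|$ steps, over $K+3$ experts:

- the zero vector;
- the $K+1$ unit vectors;
- an auditor on the current half of u, fed the same vectors $r_s$ (the zero vector again if $|u|=1$).

It outputs the weighted average of these experts.

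**Algorithm 2** Corrector of a right half $u=w_1$ of level j

The corrector is *active* as long as some scout born in $w_0$ is alive. When it is not active, $q^u_s=q^w_s$. It has its own auditor on u, fed with $r^u_s$. Number the sweeps of u from 1. *Stage* i consists of those numbered from $2^i$ to $2^{i+1}-1$. In each active sweep:

1. If stage i begins, set $\omega=e^{-\ell_j}$ and $\alpha=\frac14\min\{1,\sqrt{\ell_j/2^i}\}$, and record a *grant* of $4e^{-\ell_j}2^{i/2}$.
2. Get $m_s$ from the auditor. Move its mass on arms outside $W^u_s$ to arm 0. This does not change its payoff.
3. Set $q^u_s=(q^w_s+\omega m_s)/(1+\omega|m_s|)$.
4. After the sweep, multiply $\omega$ by $1+\alpha\langle m_s-q^w_s,r^u_s\rangle$.

The *earnings* $g(u)$ are the grants of u plus $\sum_{s\in u}\langle q^u_s-q^w_s,y_s\rangle$. Let $q_s$ be the distribution of the one-sweep block $\{s\}$. The *credit* $\Gamma(\tau)$ is the sum of $\langle q_s,y_s\rangle$ over the sweeps $s\le\tau$ of the epoch, plus all its grants up to $\tau$. By telescoping, it equals the total earnings of the correctors so far.

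**The bank** of a one-sweep block is 0. For larger blocks it is

$$X(w)=X(w_0)-6c(w_0)[\![X(w_0)\ge6c(w_0)]\!]+X(w_1)+g(w_1). \tag{3}$$

If the *fee* $6c(w_0)$ is paid, the block $w_1$ is *hot*. This is known when $w_1$ begins. The root is always hot.

**Algorithm 3** EXP3.ER

Start with $h=0$. Begin each epoch with a new main learner, no scouts and zero credit. In each sweep s:

1. Let w be the smallest hot block containing s. Mark s with probability $\rho_s=\min\{1,\eta(w)\}$, and let $\xi_s$ be the indicator of a mark.
2. Run Algorithm 1 with $b_s(k)=\frac12q_s(k)+\frac1{2K}\sigma_s(k)$ for $k\ge1$, and the remaining mass on arm 0.
3. If $\Gamma(s)\ge400c_h$, the epoch *succeeds*, and an epoch of level 0 starts. Otherwise, if the root is exhausted, an epoch of level $h+1$ starts.

### A. Analysis

Lemmas 1 to 5 concern one epoch of level h, conditionally on the history before it. Lemma 1 is the usual analysis of EXP3-IX [12], made uniform in time.

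**Lemma 1:** Let $x>0$. With probability at least $1-e^{-x}$, for every arm k and every initial part of the epoch,

$$\sum_t\big(\lambda_{a(t)}(t)-\lambda_k(t)\big)\le K(5c_h+3x/\eta_h).$$

*Proof:* If $\eta_h>1$, then $c_h>2^h$ and the claim is trivial. Assume $\eta_h\le1$. Let $L_k$ and $\hat L_k$ be the running sums of $\lambda_k$ and $\hat\lambda_k$. We have $\langle p,\hat\lambda\rangle=\lambda_a-\gamma\sum_i\hat\lambda_i$ and $p_i\hat\lambda_i^2\le\hat\lambda_i$. The standard inequality for exponential weights therefore gives

$$\sum_t\lambda_{a(t)}(t)\le\hat L_k+\frac{\ln K}\gamma+\frac{3\gamma}2\sum_i\hat L_i .$$

From $z/(1+z)\le\ln(1+z)$ we get $\gamma\hat\lambda_i\le\ln(1+\gamma\lambda_i[\![a=i]\!]/p_i)$. So $\exp(\gamma(\hat L_i-L_i))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-e^{-x}$ we have $\hat L_i\le L_i+(\ln K+x)/\gamma$ for all i and all times. Substitute this, and use $L_i\le K2^h$ and $(\ln K)/\eta_h\le c_h$. □

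A *family* $\mathcal V$ in a block w is a set of disjoint blocks $v\subseteq w$, each with a label $k_v\in\{0,\dots,K\}$. Let $\operatorname{size}_w(\mathcal V)$ be the sum of $c(u)$ over the blocks $u\subseteq w$ that contain or equal a member of $\mathcal V$. Put

$$\operatorname{val}_w(\mathcal V)=\sum_{v\in\mathcal V}\sum_{s\in v}r^w_s(k_v)-3\operatorname{size}_w(\mathcal V).$$

The empty family has value 0. Lemma 2 says that a corrector risks only its grants, and that no family improves much on it while it is active.

**Lemma 2:** The earnings of the corrector of $u=w_1$ are nonnegative at all times. Every family $\mathcal V$ contained in its active period satisfies $\operatorname{val}_u(\mathcal V)\le23c(u)$.

*Proof:* In an active sweep, write $o_s=\langle q^w_s,r^u_s\rangle$, $A_s=\langle m_s,r^u_s\rangle$ and $z_s=A_s-o_s$. The coordinates of $r^u_s$ lie in an interval of length 2 that contains 0. Hence $|A_s|\le2$ and $|z_s|\le2$.

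Since $\langle q^u_s,r^u_s\rangle=0$, step 3 gives $o_s+\omega A_s=0$. Step 4 therefore multiplies $1+\omega$ by $1-\alpha o_s$. At any time in stage i, with sums over that stage so far,

$$\max\Big\{0,\ -\ell_j+\alpha\sum z_s-4\alpha^22^i\Big\}\le\ln(1+\omega)\le e^{-\ell_j}-\alpha\sum o_s .$$

On the left we used $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.

The first term of the maximum gives $\sum o_s\le e^{-\ell_j}/\alpha$, which is at most the grant of the stage. As $-o_s=\langle q^u_s-q^w_s,y_s\rangle$, the earnings are nonnegative.

The second term gives $\sum A_s\le(\ell_j+1)/\alpha+4\alpha2^i$. This is at most $6\sqrt{2^i\ell_j}$ when $2^i\ge\ell_j$. When $2^i<\ell_j$, the same bound follows from $A_s\le2$. Summing over $i\le j$, the auditor gains at most $21c(u)$ during the active period.

Now feed the auditor zero vectors after the active period. On a block v, Hedge has regret at most $\sqrt{2|v|\ln(K+3)}\le2c(v)$ [17, Theorem 2.2]. We claim that the auditor on $v\subseteq u$ gains at least the value of any family in v, minus $2c(v)$. Values here are computed with the vectors fed to the auditor.

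For the empty family and for a family $\{v\}$, the claim follows from the Hedge bound. Any other family splits between the halves of v. By induction, the last expert then gains at least the sum of the two values minus $4c(v_0)$. Since $4c(v_0)\le3c(v)$, the claim follows. Taking $v=u$ completes the proof. □

For a sweep $\tau$ of the root, the *epoch frozen at* $\tau$ follows the algorithm through $\tau$, ignoring the success rule. It then removes all scouts and continues to the end of the root without marks. Lemma 2 and (3) still apply. So all banks are nonnegative, and

$$X(\text{root})=\Gamma(\tau)-\text{total fees}\ge0. \tag{4}$$

Let

$$H_s=\frac1K\sum_{k\in W_s}y_s(k)+\langle b_s,y_s\rangle .$$

This quantity estimates the gain of the player over the main learner, in units of K. Lemma 3 shows that the credit is backed by this gain after all exploration has been paid for.

**Lemma 3:** At every sweep $\tau$ of the epoch,

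$$\sum_{s\le\tau}\Big(H_s+\tfrac32(\xi_s-\rho_s)\Big)\ge\tfrac14\Gamma(\tau)-\tfrac32c_h .$$

*Proof:* Consider one scout and one index i, and let $\Phi(Q)=Q-Q^2/(2D_i)$. For $y=\pm1$,

$$(1-Q/D_i)\,y=\Phi(Q+y)-\Phi(Q)+\frac1{2D_i}.$$

Suppose the i-th term of the stake has been in play for n sweeps, ending at purse $Q\in[0,D_i]$. Its gain, before weighting by $\nu_i$, is at least $-1+\Phi(Q)+n/(2D_i)\ge-1$. If the scout has lived at least $2^i$ sweeps, then $Q=D_i$ or $n\ge2^i$. In both cases the gain is at least $-1+2^{i/2}/4$. So the whole stake gains at least

$$-1+\sum_{i:\ 2^i\le\text{sweeps lived}}\nu_i2^{i/2}/4. \tag{5}$$

Charge each stage-i grant of a block $w_1$ to a scout born in $w_0$ and alive when the stage begins. That scout has lived at least $2^i$ sweeps. For a given i, it is charged at most once per level $j\ge i$. Also

$$\sum_{j\ge i}e^{-\ell_j}\le\frac1{3K(i+7)^3}\le\frac{\nu_i}{16K}.$$

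So its charges are at most $1/K$ times the sum in (5).

Each mark creates at most K scouts. Hence $\frac1K\sum_s\langle\sigma_s,y_s\rangle\ge\text{grants}-\sum_s\xi_s$. The values seen by one scout sum to at least $-1$, so $\frac1K\sum_s\sum_{k\in W_s}y_s(k)\ge-\sum_s\xi_s$. Together these give

$$\sum_{s\le\tau}H_s\ge\tfrac12\Gamma(\tau)-\tfrac32\sum_{s\le\tau}\xi_s .$$

A hot block w contributes at most $|w|\eta(w)=c(w)$ to $\sum_s\rho_s$. By (4), $\sum_{s\le\tau}\rho_s\le c_h+\Gamma(\tau)/6$, and the lemma follows. □

In a frozen epoch, define

$$\psi(w)=\max_{\mathcal V}\operatorname{val}_w(\mathcal V),\qquad \phi(w)=\sum_{s\in w}\langle q^w_s,y_s\rangle+\psi(w),\qquad Y(w)=X(w)+\phi(w).$$

Informally, $\phi(w)$ is what the scouts born before w can secure, and $X(w)$ is what is gained from discoveries inside w. No scout is born before the root, so $\phi(\text{root})=0$ and $Y(\text{root})\le\Gamma(\tau)$.

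**Lemma 4:** In a frozen epoch:

(a) $Y(w)\ge y(w,k)-3c(w)$ if $k=0$, or if $k\in W^w_s$ for all $s\in w$.

(b) $Y(w)\ge Y(w_0)+Y(w_1)-50c(w)$ if $|w|\ge2$.

*Proof:* For (a), use $X(w)\ge0$ and the family $\{w\}$ with label k.

For (b), let $\mathcal V$ attain $\psi(w_1)$. Cut time at the end of the active period of $w_1$. If a member of $\mathcal V$ straddles the cut, replace it by its maximal sub-blocks that do not, keeping the label. This gives a family $\mathcal V'$ before the cut and a family $\mathcal V''$ after it.

A block counted more often in $\operatorname{size}(\mathcal V')+\operatorname{size}(\mathcal V'')$ than in $\operatorname{size}(\mathcal V)$ either straddles the cut or is a half of a block that does. At most one block per level straddles the cut, so there are at most three extra counts per level. The total size thus grows by at most $10.5c(w_1)$. Applying Lemma 2 to $\mathcal V'$,

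$$\operatorname{val}_{w_1}(\mathcal V'')\ge\psi(w_1)-(31.5+23)\,c(w_1).$$

After the cut, no scout born in $w_0$ is alive, so $r^{w_1}_s=r^w_s$. On $w_0$ we have $r^{w_0}_s=r^w_s$. Joining $\mathcal V''$ to a family that attains $\psi(w_0)$ gives

$$\psi(w)\ge\psi(w_0)+\psi(w_1)-55c(w_1)-3c(w).$$

Combine this with (3) and with $g(w_1)\ge\sum_{s\in w_1}\langle q^{w_1}_s-q^w_s,y_s\rangle$. The total loss is at most $61c(w_1)+3c(w)\le50c(w)$. □

The array $(y_s(k))$ over the whole root depends only on the rewards, the modes, the permutations, the proposals and the coins in step 3 of Algorithm 1. It is therefore independent of the coins used for the marks. This relies on the adversary being oblivious. Lemma 5 shows that any advantage of a switching policy becomes credit, up to a single exponentially distributed loss.

**Lemma 5:** Condition on the array y, and fix $\tau$. Let $\mathcal V$ be a family that partitions the root and whose members with nonzero labels end by $\tau$. Put $F=\sum_{v\in\mathcal V}y(v,k_v)-200\operatorname{size}_{\rm root}(\mathcal V)$. Then for every real z,

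$$P(\Gamma(\tau)<z)\le e^{-\eta_h(F-z)}.$$

*Proof:* Freeze the epoch at $\tau$. For a block w that is a union of members of $\mathcal V$, define $F_w$ like F, using those members and $\operatorname{size}_w$. Let $P_w$ denote probability given the marks before w. We show by induction that, if $\eta=\eta(w')$ for some hot block $w'\supseteq w$, then

$$P_w(Y(w)<z)\le e^{-\eta(F_w-z)}\quad\text{for all }z. \tag{6}$$

The case of the root proves the lemma.

*Base case.* Let w be a member of $\mathcal V$ with label k. By Lemma 4(a) we may assume $z>-3c(w)$. We may also assume $F_w>z$. Then $k\ne0$ and $y(w,k)>0$.

Let $L(s)$ be the sum of $y_{s'}(k)$ over $s'\in w$ with $s'\ge s$. For $1\le i\le y(w,k)$, let $s_i$ be the last sweep of w with $L(s_i)=i$. These sweeps exist and are distinct, because L moves by $\pm1$ from $y(w,k)$ to 0. All partial sums in w that start at $s_i$ are positive.

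Suppose $s_i$ is marked. Then arm k has a scout at $s_i$, and this scout survives to the end of w. There are two cases.

- It was born before w. Then Lemma 4(a) gives $Y(w)\ge i-3c(w)$.
- It was born at some $s\in w$. Its purse at $s_i$ is at least 1, so $L(s)\ge i$. Apply Lemma 4(b) along the path from w down to $\{s\}$. Apply Lemma 4(a) to the resulting blocks, with label k for those after s and label 0 for the others. By (2), $Y(w)\ge L(s)-1-53\cdot3.5\,c(w)$.

In both cases $Y(w)\ge i-200c(w)$. So $Y(w)<z$ requires that no $s_i$ with $i\ge z+200c(w)$ is marked. There are at least $F_w-z$ such sweeps. Each is unmarked with conditional probability at most $1-\min\{1,\eta\}\le e^{-\eta}$. This proves (6).

*Induction step.* Later marks do not affect the scouts born before w, nor the correctors of the blocks containing w. Thus $\phi_0=\phi(w_0)$ is a constant under $P_w$. Put

$$X_0=X(w_0),\qquad b=c(w_0),\qquad \eta'=\eta(w_1),\qquad d=z+50c(w)-\phi_0-F_{w_1}.$$

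By (2), $\eta\le\frac34\eta'$ and $2/\eta'\le b$. By Lemma 4(b), $Y(w)<z$ implies $Y(w_1)<F_{w_1}+d-X_0$.

Given the marks before $w_1$, the induction hypothesis bounds the probability of this event by $e^{-\eta(X_0-d)_+}$. As $X_0\ge0$, this is at most $e^{-\eta d_-}$. If $X_0\ge6b$, then $w_1$ is hot and the bound improves to $e^{-\eta'(X_0-d)_+}$. Use the first bound when $X_0\le6b+d_+$ and the second otherwise. In either case the probability is at most

$$e^{-\eta d_-}\,e^{-\eta'(X_0-6b-d_+)_+}.$$

Let $\zeta$ be an independent exponential variable of mean 1. The expectation of the second factor is $P_w(X_0<6b+d_++\zeta/\eta')$. By (6) for $w_0$, this is at most

$$\frac{e^{-\eta(F_{w_0}-\phi_0-6b-d_+)}}{1-\eta/\eta'}\le e^{-\eta(F_{w_0}-\phi_0-7b-d_+)},$$

since $1/(1-a)\le e^{2a}$ on $[0,3/4]$. Multiplying by $e^{-\eta d_-}$, we obtain

$$P_w(Y(w)<z)\le e^{-\eta(F_{w_0}+F_{w_1}-50c(w)-7b-z)}\le e^{-\eta(F_w-z)}.\qquad\square$$

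We now sum over epochs, for a single policy.

**Lemma 6:** Fix $J\ge0$, $x>0$ and a switching policy $\pi$ on $[1,K2^J]$. Let $\pi|_T$ be its restriction to $[1,T]$. With probability at least $1-3e^{-x}$, for all $T\le K2^J$,

$$R_T(\pi|_T)\le C_1\big(f(\pi|_T)+f(K2^J)+Kx/\eta_J\big),$$

where $C_1$ is an absolute constant.

*Proof:* Stop the game after $2^J$ sweeps. All epochs then have level at most J. Let $\bar c(m)=c_{\lceil\log_2m\rceil}$, and note that $K\bar c(m)\lesssim f(Km)$. Until Step 5, assume that $\pi$ plays a single arm $k_s$ in each sweep s, and that segment S consists of $m_S$ sweeps.

*Step 1: an estimate of the regret.* Let $\mathbf E_s$ denote expectation given the history before sweep s and given $\xi_s$. Put

$$\Delta_s(k)=\mathbf E_s\sum_{t\in s}\big(x_k(t)-x_{a(t)}(t)\big).$$

The permutation is independent of the modes and proposals, and the mode of round t is independent of $a(t)$. Hence $\mathbf E_sy_s(k)=\Delta_s(k)/(3K)$, and

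$$\mathbf E_s\sum_{t\in s}\big(x_{k(t)}(t)-x_{a(t)}(t)\big)=\sum_{k\in W_s}\Big(\frac1{3K}+\frac{b_s(k)}3\Big)\Delta_s(k)=K\,\mathbf E_sH_s .$$

For each epoch, let $s^*$ be the last sweep of the segment in which the epoch starts. For the sweeps of the epoch, set

$$V_s=\frac3K\sum_{t\in s}\big(\lambda_{a(t)}(t)-\lambda_{k_s}(t)\big)\ \text{ if }s\le s^*,\qquad V_s=3y_s(k_s)\ \text{ if }s>s^* .$$

In both cases $\mathbf E_sV_s=\Delta_s(k_s)/K$. Let $\hat R_s=V_s-H_s-\frac32(\xi_s-\rho_s)$. The regret in sweep s, divided by K, differs from $\hat R_s$ by a martingale difference of absolute value at most 8. By the maximal Azuma inequality, with probability at least $1-e^{-x}$, for all $\tau\le2^J$,

$$\frac1KR_{K\tau}(\pi|_{K\tau})-\sum_{s\le\tau}\hat R_s\le8\sqrt{2^{J+1}x}\lesssim c_J+x/\eta_J. \tag{7}$$

*Step 2: the size of a partition.* Cut a root of level h into intervals I. Let $\mathcal V$ consist of the maximal blocks contained in one interval. We claim that

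$$\operatorname{size}_{\rm root}(\mathcal V)\le c_h+15\sum_I\bar c(|I|). \tag{8}$$

Call a block *split* if it meets several intervals. Each block counted in the size is the root or a half of a split block. So the size is at most $c_h+\sqrt2\sum_{u\text{ split}}c(u)$.

Write $c(u)=\sum_I|u\cap I|\,\eta(u)$. An interval I meets at most two split blocks per level. With $i=\lceil\log_2|I|\rceil$, its total contribution is at most $\sum_{j\le i}2c_j+\sum_{j>i}2^i\eta_j\le10c_i$. This proves (8).

*Step 3: one epoch.* Consider an epoch of level h. By Lemma 1, the partial sums of $V_s$ up to $s^*$ are at most $15c_h+3U$. Here $U\ge0$ is known at the end of the epoch, and $P(U>z)\le e^{-\eta_hz/3}$ given the earlier history.

For $s^*<\tau\le2^J$ in the root, put

$$D(\tau)=\sum_{s^*<s\le\tau}y_s(k_s)-200\Big(31c_h+15\sum_{S\text{ meets }(s^*,\tau]}\bar c(m_S)\Big).$$

Label $(s^*,\tau]$ according to $\pi$, and label the rest of the root with 0. Lemma 5 and (8) give

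$$P\big(\Gamma(\tau)<400c_h\mid y\big)\le e^{-\eta_h(D(\tau)-400c_h)}.$$

Let Z be the maximum of $(D(\tau)-400c_h)_+$ over those $\tau$ that strictly precede the last sweep of the epoch. Put $Z=0$ if there is no such $\tau$. For $z\ge0$, the first $\tau$ with $D(\tau)>400c_h+z$ is determined by y. If $Z>z$, the epoch has not succeeded at that $\tau$, so $\Gamma(\tau)<400c_h$. Hence $P(Z>z)\le e^{-\eta_hz}$ given the earlier history.

Call a set of sweeps *mixed* if it meets at least two segments. Let I be an initial part of the epoch, ending at $\tau$. The last sweep of I adds at most 3 to $\sum V_s$. With Lemma 3 we get, for an absolute constant $C_2$,

$$\sum_{s\in I}\hat R_s\le17c_h-\frac{\Gamma(\tau)}4+3(U+Z)+C_2[\![I\text{ mixed}]\!]\Big(c_h+\sum_{S\text{ meets }I}\bar c(m_S)\Big). \tag{9}$$

*Step 4: all epochs.* Let $\beta=\eta_J/6$. For an epoch of level h, the conditional expectations of $e^{\beta U}$ and $e^{\beta Z}$ are at most

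$$(1-3\beta/\eta_h)^{-1}\le e^{6\beta/\eta_h}\le e^{\beta c_h}.$$

By Ville's inequality, with probability at least $1-2e^{-x}$, all partial sums over epochs of $U+Z-2c_h$ are at most $12x/\eta_J$. When summing (9), we may therefore replace $17c_h+3(U+Z)$ by $23c_h$, at a total cost of $36x/\eta_J$.

Fix $\tau\le2^J$, and let $\Sigma$ be the sum of $\bar c(m_S)$ over the segments that meet the first $\tau$ sweeps. Divide these sweeps into *runs* by cutting after each success. The epochs of a run have levels $0,1,\dots,h$, so their terms $23c_i$ sum to at most $81c_h$. If the run ends in a success, this is cancelled by $\Gamma/4\ge100c_h$. The other credits are nonnegative. At most one run is unfinished, and it costs at most $81c_J$.

It remains to bound the last term of (9). A run that reaches level h lasts at least $2^h$ sweeps. Since $\bar c(m)\ge\min\{c_h,m\eta_h\}$, the values $\bar c(m_S)$ of the segments it meets sum to at least $c_h$. A mixed epoch lies in a mixed run. Each segment meets at most two mixed runs and at most two mixed epochs. So these terms total at most $C_2(7+2)\Sigma$. With (7),

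$$R_{K\tau}(\pi|_{K\tau})\lesssim K(\Sigma+c_J+x/\eta_J). \tag{10}$$

*Step 5: general policies.* Replace $\pi$ by the policy that keeps, during each sweep, the arm used by $\pi$ in the first round of that sweep. This changes at most $\min\{n_S,K\}\le f(n_S)$ rounds of segment S. The segment becomes $m_S\le\lceil n_S/K\rceil$ sweeps long, or disappears.

If $n_S\ge K$, then $K\bar c(m_S)\lesssim f(n_S)$. If $n_S<K$ and $m_S=1$, then $K\bar c(m_S)\lesssim f(K)$, and the sweep concerned meets several original segments $S'$. By subadditivity, $f(K)\le\sum f(n_{S'})$ over these segments. Each original segment meets at most two such sweeps.

Apply (10) with $\tau=\lfloor T/K\rfloor$. The incomplete last sweep, the segment cut at T and the term $Kc_J$ each cost $\lesssim f(K2^J)$. □

**Theorem 1:** There is an absolute constant C such that, for every $K\ge2$, every reward sequence and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $T\ge1$ and all switching policies $\pi$ on $[1,T]$, EXP3.ER satisfies

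$$R_T(\pi)\le C\sum_S\sqrt{Kn_S\ln\big(K\ln(8n_S)\big)}+C\sqrt{KT}\,\ln\frac1\delta .$$

*Proof:* Define the score of a policy by $B(\pi)=\sum_tx_{\pi(t)}(t)-C_1f(\pi)$. For each J, fix a policy $\pi^J$ of maximal score on $[1,K2^J]$. It does not depend on the player. Apply Lemma 6 to $\pi^J$ with $x=\ell_J+\ln(1/\delta)$. The total failure probability is at most $3\delta\sum_Je^{-\ell_J}\le\delta$.

If $T\le K$, then $R_T(\pi)\le T\le f(\pi)$. Otherwise choose J with $K2^{J-1}<T\le K2^J$. Extend $\pi$ by following $\pi^J$ after T. The extension scores no more than $\pi^J$, and cutting $\pi^J$ at T lowers its score by at most $C_1f(K2^J)$. Therefore

$$B(\pi)\le B(\pi^J|_T)+C_1f(K2^J).$$

Subtracting the gain of the player and using Lemma 6,

$$R_T(\pi)\le C_1\big(f(\pi)+2f(K2^J)+Kx/\eta_J\big).$$

Finally, $f(K2^J)\le2f(T)\le2f(\pi)$, and

$$Kx/\eta_J\le Kc_J+K2^{J/2}\ln\frac1\delta\lesssim f(\pi)+\sqrt{KT}\ln\frac1\delta.\qquad\square$$

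**Corollary 1:** EXP3.ER has the following guarantees.

(a) Almost surely, for all sufficiently large T and all switching policies $\pi$ on $[1,T]$, we have $R_T(\pi)\le2Cf(\pi)$.

(b) For every policy with N segments,

$$\mathbf E\,R_T(\pi)\le2Cf(\pi)\le2C\sqrt{NKT\ln\big(K\ln(8T/N)\big)}.$$

In particular, this bounds the regret studied in [1], with no gap assumption and for any number of breakpoints.

*Proof:* Almost surely, the event of Theorem 1 holds for some $\delta>0$. Since $f(\pi)\ge f(T)$ and $\sqrt{KT}=o(f(T))$, part (a) follows. For (b), integrate the tail bound and use $\sqrt{KT}\le f(\pi)$. Then apply the Cauchy–Schwarz inequality and the concavity of $n\mapsto\ln(K\ln(8n))$. □

### B. Discussion

The table compares bounds on the expected regret, up to constants.

| Algorithm | Needs N | Reference | Bound |
|---|---|---|---|
| EXP3.R [1] | no | best arms, with a gap | $NK\sqrt{T\log T}$ |
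| Tuned tracking [2], [3] | yes | any N segments | $\sqrt{NKT\log(KT/N)}$ |
| META [7] | no | best arms, $n_i$ the significant phases | $\log^3T\sum_i\sqrt{Kn_i}$ |
| Zhang [10] | no | any policy | $\sqrt{NKT}\log^4T$ |
| EXP3.ER | no | any policy | $\sum_S\sqrt{Kn_S\log(K\log 8n_S)}$ |

Corollary 1(b) implies the other four bounds, including the one tuned with N. For [7], the definition of a significant phase of length n provides an arm whose mean regret on the phase is at most $\sqrt{Kn}$. Comparing with these arms gives dynamic regret $O(\sum_if(n_i))$.

The improvement can be polynomial. Take two arms. The first has mean 1/2, and the second has mean 1/4 or 3/4. Start with $T^{1/3}$ alternating segments of length $T^{1/3}$. Afterwards, make the second arm better only on $T^{1/3}$ evenly spaced bursts of 32 rounds.

A policy that ignores the bursts loses $O(T^{1/3})$, so EXP3.ER has dynamic regret $O(\sqrt{T\log\log T})$. Each burst is a significant shift, so the bound of [7] is at least of order $T^{2/3}$. A bound of the form $\sqrt{NT}$ does no better, because a policy with $o(T^{1/3})$ segments already loses order $T^{2/3}$ on the first part.

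Our constants are large and have not been optimized. We make no empirical claim.

## V. Lower Bound

Corollary 1(a) is optimal up to an absolute constant, for every K. The proof uses piecewise stationary Bernoulli rewards, as in [1].

**Theorem 2:** For every $K\ge2$ and every algorithm, there are a reward sequence with values in $\{0,1\}$ and an infinite switching policy $\pi$ such that, almost surely,

$$\limsup_{T\to\infty}\frac{R_T(\pi|_T)}{f(\pi|_T)}\ge\frac1{50}.$$

*Proof:* Segment j has length $n_j=10^{4j}$ and an independent uniform arm $k_j$, which $\pi$ plays. Given these arms, the rewards are independent Bernoulli variables. Their mean is $1/2$, except that arm $k_j$ has mean $1/2+\Delta_j$ on segment j, where

$$\Delta_j=\min\Big\{\tfrac14,\sqrt{K\ln j/(8n_j)}\Big\}.$$

Take j large, condition on the earlier segments, and write $n=n_j$ and $\Delta=\Delta_j$. Let P be the law of the segment, including $k_j$. Let $P'$ be the same law, except that the reward of $k_j$ is a fair coin in the rounds where $k_j$ is played. Let M be the number of these rounds, and let $\Xi$ be the sum of $2x_{k_j}(t)-1$ over them.

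Under $P'$ the actions are independent of $k_j$. Hence $\mathbf E'M=n/K$ and $\mathbf E'\Xi^2=n/K$. By Markov's inequality, $M\le3n/(2K)\le3n/4$ with probability at least 1/3. The regret on the segment is $\Delta(n-M)$ plus a martingale of variance at most n. By Chebyshev's inequality, with $P'$-probability tending to 1, this martingale is at least $-\Delta n/8$ and $|2\Delta\Xi|\le\frac14\ln j$.

For large j, these three conditions hold together with $P'$-probability at least 1/4. When they hold, the regret on the segment is at least $\Delta n/8\ge\sqrt{Kn\ln j}/23$, and

$$\frac{dP}{dP'}\ge\exp(2\Delta\Xi-4\Delta^2M)\ge\frac1j .$$

So under P this much regret has conditional probability at least $1/(4j)$. By Lévy's conditional Borel–Cantelli lemma, it occurs for infinitely many j, almost surely.

The earlier segments have total length $T'\le n_j/9999$. Their regret increments lie in $[-1,1]$ and have nonnegative conditional means. By the Azuma inequality and the Borel–Cantelli lemma, almost surely their total is eventually at least $-2\sqrt{T'\ln j}\ge-\sqrt{n_j\ln j}/49$.

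Thus the regret at the end of segment j is at least $\sqrt{Kn_j\ln j}/44$ infinitely often. Also $\sum_{i\le j}f(n_i)\le1.02f(n_j)$ and $f(n_j)\sim\sqrt{Kn_j\ln j}$. This proves the claim for the random rewards. Fubini's theorem gives a fixed sequence and a fixed policy. □

## VI. Conclusion

EXP3.ER competes with every switching policy at a price $\sqrt{Kn\log(K\log n)}$ per segment, and assumes only that the rewards are fixed in advance. As n grows, this is the optimal almost sure price up to an absolute constant. Two questions remain open here. Theorem 2 does not show that the iterated logarithm is needed for the expected regret at a fixed horizon. We also have not removed the term $\log K$, which dominates when $n<e^K$.
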